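# THE BANDWIDTH SELECTED BY TAIL CALIBRATION IN CONDITIONAL EXTREME QUANTILE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Gardes and Stupfler choose the bandwidth of their integrated Weissman estimator by matching a leave-one-out exceedance frequency to its nominal value. This only checks marginal calibration, which the unconditional quantile also satisfies. We show that, on suitable grids of vanishing bandwidths, the criterion nevertheless identifies a bandwidth. We consider independent data with Pareto-type tails that are Lipschitz in the covariate, and designs with comparable small-ball probabilities. For regular $p$-dimensional designs, polynomially small calibration levels $\alpha_n$ and a nonconstant tail index, the selected bandwidth is equivalent to an explicit multiple of $(n\alpha_n\log^2\alpha_n)^{-1/(p+2)}$. An infinite-dimensional design is also solved. When the tail index is constant, a design effect can cancel the signal, and a simple reweighting removes this effect. Under the usual condition on the tail bias, the local Hill estimator and the associated integrated Weissman estimators are asymptotically normal at the selected bandwidth, without sample splitting.

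**Key-Words:**

- *heavy-tailed distribution; functional random covariate; extreme quantile; bandwidth selection; calibration; local rank.*

**AMS Subject Classification:**

- 62G05, 62G20, 62G30, 62G32.

## 1. INTRODUCTION

The height of a dyke, a solvency capital and an alarm threshold are all meant to be exceeded with a prescribed small probability. The right level usually depends on circumstances, such as a location, a policy profile or a recorded curve, and it often lies beyond the data observed in similar circumstances.

For a heavy-tailed response, the standard approach is to estimate an intermediate quantile and extrapolate it by the formula of Weissman [16], with a tail index estimator such as that of Hill [11]. When there is a covariate, both steps use the observations whose covariates lie within a distance $h$ of the point of interest. We refer to Daouia *et al.* [4, 5] for vector covariates, to Gardes and Girard [7] and Gardes and Stupfler [8] for functional covariates, and to Daouia *et al.* [6] and Bladt *et al.* [2] for dependent data. The limit theorems in these papers concern a nonrandom $h$, whereas in practice $h$ is computed from the sample. Cross-validation is well understood for the conditional distribution function as a whole (see Li *et al.* [13]), but we know of no limit theorem for a bandwidth cross-validated at tail levels.

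Gardes and Stupfler [8, Section 4.1] proposed such a criterion, without theory. It is unusual in that it does not minimize a loss. It asks that the responses exceed their leave-one-out quantile estimates as often as they should, on average over all covariate values. This requirement seems too weak to select anything. The true conditional quantile satisfies it, but so does the unconditional quantile, and so does the quantile computed cell by cell on any partition of the covariate space.

Marginal exceedance rates have been studied for other purposes. Bai *et al.* [1] showed that overfitting inflates the exceedance rate of linear quantile regression. Gibbs *et al.* [9] tune this method by leave-one-out coverage in high dimensions; that work is the closest in spirit to the criterion of [8], and its theory concerns the resulting coverage. Guan [10] and Hore and Barber [12] observed that locally weighted empirical quantiles need not be marginally calibrated, and corrected them. The criterion of [8] turns out to use this defect as its signal.

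The goal of this paper is to determine which bandwidth the criterion selects. We work with Pareto-type tails that are Lipschitz in the covariate, small-ball probabilities that are comparable across the design, and grids of vanishing bandwidths. We show that the calibration error has three parts: an overfitting term, a term measuring the heterogeneity of the tails within a ball, and a drift due to the design. For regular designs, the first two have opposite signs. The drift is negligible when the tail index varies, because the heterogeneity term then carries one more factor $\log(1/\alpha_n)$. The sampling noise is negligible too, owing to a cancellation between local ranks. This yields the selected bandwidth with its exact constant in the designs of Section 4. We also introduce a reweighted criterion that has no drift, and we prove a central limit theorem that allows the selected bandwidths.

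The criteria are defined in Section 2 and the main results are stated in Section 3. Section 4 works out finite- and infinite-dimensional designs. The proofs are in Section 5, and auxiliary results are in the Appendix.

## 2. CALIBRATION CRITERIA: DEFINITION AND FRAMEWORK

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathcal E\times(0,\infty)$, where $\mathcal E$ is a Polish space with a measurable semi-metric $d$. The law $P_X$ of $X$ is carried by a set $\mathcal X$. Write $S(y|x)=\mathbb P(Y>y|X=x)$ and $Q(\alpha|x)=\inf\{y: S(y|x)\le\alpha\}$. For the closed ball $B(x,h)$, put $\varphi_x(h)=P_X(B(x,h))$ and $m_x(h)=n\varphi_x(h)$.

### 2.1. The estimators

Let $M_x(h)$ be the number of covariates in $B(x,h)$, and let $\widehat S_h(\cdot|x)$ be the empirical survival function of the corresponding responses. Let $\widehat Q_h(\alpha|x)$ be the $(\lfloor\alpha M_x(h)\rfloor+1)$th largest of these responses. The local Hill estimator and the integrated Weissman estimator of [8] are

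$$\widehat\gamma_h(x)=\frac1u\int_0^u\log\frac{\widehat Q_h(\alpha|x)}{\widehat Q_h(u|x)}\,d\alpha,\qquad \check Q_h(\beta|x)=\int\widehat Q_h(\alpha|x)\Big(\frac\alpha\beta\Big)^{\widehat\gamma_h(x)}\mu(d\alpha),$$

where $\mu$ is a probability measure on $[\tau u,u]$ and $\tau\in(0,1]$ is fixed.

### 2.2. The criteria

Let $\widehat Q_h^{(-i)}$ be computed without $(X_i,Y_i)$. For a weight function $W_n\ge 0$, the bandwidth in [8] minimizes the square of

$$\frac1n\sum_{i=1}^n\int W_n(\alpha)\Big[\big(\mathbb I\{Y_i>\widehat Q_h^{(-i)}(\alpha|X_i)\}-\alpha\big)^2-\alpha(1-\alpha)\Big]d\alpha. \tag{2.1}$$

Let $M_i$ be the number of indices $j\ne i$ with $d(X_i,X_j)\le h$, and let $R_i$ be the number of those for which also $Y_j>Y_i$. In the absence of ties, the indicator in (2.1) equals $\mathbb I\{R_i\le\alpha M_i\}$. We take this as its definition when $M_i=0$.

For $I\in\{0,1\}$, one has $(I-\alpha)^2-\alpha(1-\alpha)=(1-2\alpha)(I-\alpha)$. Let $w_n$ be the probability density proportional to $(1-2\alpha)W_n(\alpha)$, and define, with $0^0=1$,

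$$D_s(h)=\frac1n\sum_{i=1}^nM_i^s\int w_n(\alpha)\big(\mathbb I\{R_i\le\alpha M_i\}-\alpha\big)d\alpha,\qquad s\in\{0,1\}.$$

Let $\widehat h_s$ be a minimizer of $|D_s|$ over a finite grid $\mathcal H_n$. Since (2.1) is proportional to $D_0$, the selector of [8] is $\widehat h_0$. The selector $\widehat h_1$, which weights each observation by its number of neighbors, is the modification we propose.

## 3. MAIN RESULTS

We first state the assumptions on the weights and on the tails.

**($H_W$)** The density $w_n$ has mean $\alpha_n\to0$ and vanishes outside $[\alpha_n/b,b\alpha_n]$ for a fixed $b>1$. Its total variation on $\mathbb R$ is $O(1/\alpha_n)$.

**($H_S$)** For $x\in\mathcal X$, the function $S(\cdot|x)$ is continuous. There is $z_0$ such that, for $z\ge z_0$,

$$\Lambda(z|x):=-\log S(e^z|x)=z/\gamma(x)-\kappa(x)+r(z,x).$$

The functions $\log\gamma$ and $\kappa$ are bounded and Lipschitz on $\mathcal X$, and $r$ is continuously differentiable in $z$. The supremum norms and Lipschitz constants of $r(z,\cdot)$ and $\partial_zr(z,\cdot)$ on $\mathcal X$ tend to 0 as $z\to\infty$.

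The weights used in [8] satisfy ($H_W$) with $\alpha_n\asymp n^{-1/2}\log n$. The Fréchet and Burr models considered there satisfy ($H_S$) when $\log\gamma$ is bounded and Lipschitz. We set

$$(g,\ell(\alpha))=\begin{cases}(\log\gamma,\ \log(1/\alpha))&\text{if $\gamma$ is not constant on $\mathcal X$,}\\ (\kappa,\ 1)&\text{otherwise,}\end{cases}$$

and $\ell_n=\ell(\alpha_n)$. For $x'$ near $x$, the quantity $\ell_n(g(x')-g(x))$ approximates the logarithm of the ratio of the exceedance probabilities at $x'$ and at $x$, for a threshold of level $\alpha_n$.

Let $P_hq(x)=\mathbb E[q(X)\,|\,X\in B(x,h)]$. Under $\mathbb E_s$, let the pair $(X,X')$ have a law proportional to

$$\varphi_x(h)^{s-1}\,\mathbb I\{d(x,x')\le h\}\,P_X(dx)P_X(dx').$$

Thus $\mathbb E_s[q(X')|X]=P_hq(X)$. Put $\eta_j(h)=\mathbb E_0|\varphi_X(h)/\varphi_{X'}(h)-1|^j$ for $j=1,2$. The assumptions on the design and on the grid are as follows.

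**($H_X$)** There is a positive nondecreasing function $\varphi$ such that $\varphi_x(h)\asymp\varphi(h)$ uniformly in $x\in\mathcal X$ as $h\to0$. If $s=0$, then also $\eta_1(h)=O(h)$.

**($H_{\mathcal H}$)** With $k(h)=n\alpha_n\varphi(h)$, one has $\ell_n\max\mathcal H_n\to0$, $\min_{h\in\mathcal H_n}k(h)/\log n\to\infty$, and

$$\sum_{h\in\mathcal H_n}\varphi(h)\Big[\log n+(1-s)\frac{\eta_2(h)}{\ell_n^2h^2}\Big]\to0.$$

The heterogeneity and the drift are measured by

$$G_s(h)=\mathbb E_s[(g(X')-g(X))^2]-2\,\mathbb E_s[(P_hg(X)-g(X))^2],\qquad T_s(h)=2\,\mathbb E_s[g(X')-g(X)].$$

By symmetry, $T_1=0$ for every design. Finally, let

$$A_s(h)=\mathbb E[m_X(h)^{s-1}],\qquad B_s(h)=\alpha_n\frac{\mathbb E[m_X(h)^s]}{A_s(h)}\big(\ell_n^2G_s(h)+\ell_nT_s(h)\big).$$

**Theorem 3.1.** *Let $s\in\{0,1\}$ and assume ($H_W$), ($H_S$), ($H_X$) and ($H_{\mathcal H}$). Then, uniformly in $h\in\mathcal H_n$,*

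$$D_s(h)=\tfrac12A_s(h)\Big\{1-B_s(h)+o_{\mathbb P}\big(1+k(h)\ell_n^2h^2\big)\Big\}. \tag{3.1}$$

The first term in braces is the overfitting effect, a local counterpart of the bias found in [1].

It is not obvious that (3.1) should contain no noise term. An exceedance frequency computed with the true quantiles fluctuates at order $(\alpha_n/n)^{1/2}$. For a real covariate, this is larger than both terms of $D_0$ at the bandwidth where they balance. The leave-one-out frequency is more stable: a large response creates an exceedance at its own position, but removes on average almost exactly one exceedance among its neighbors.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose that for some $c>0$ and all large $n$,*

$$G_s(h)+T_s(h)/\ell_n\ge ch^2\quad\text{for all }h\in\mathcal H_n. \tag{3.2}$$

*Suppose also that $B_s(h_n^\circ)\to1$ for some sequence $h_n^\circ\in\mathcal H_n$. Then $B_s(\widehat h_s)\to1$ in probability.*

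When the drift and the second term of $G_0$ are negligible, the equation $B_0(h)=1$ reads

$$\mathbb E\Big[\frac1{\alpha_nm_X(h)}\Big]\approx\ell_n^2\,\mathbb E_0[(g(X')-g(X))^2].$$

The criterion therefore equates two quantities. One is the relative sampling variance of the local exceedance frequency. The other is the mean squared relative variation of the true exceedance probability within a ball.

An upper limit on the grid matters. If $h$ exceeds the diameter of $\mathcal X$, the $R_i$ are a permutation of $0,\dots,n-1$, and $D_0(h)$ is a nonrandom number equivalent to $1/(2n)$. This is much smaller than the two terms that cancel in (3.1), so a grid containing such a value may select it.

The next result allows a bandwidth that depends on the whole sample.

**Theorem 3.3.** *Assume ($H_S$), fix $x\in\mathcal X$ and let $u=u_n\to0$. Let $\widehat h$ be a random bandwidth, and let $h_n^-\le h_n^+$ be nonrandom sequences such that*

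$$\mathbb P(h_n^-\le\widehat h\le h_n^+)\to1,\qquad\varphi_x(h_n^+)/\varphi_x(h_n^-)\to1.$$

*Suppose that $k_n=u_nm_x(h_n^+)\to\infty$ and*

$$\sqrt{k_n}\,\ell(u_n)h_n^+=O(1),\qquad\sqrt{k_n}\sup_{z\ge\log Q(u_n|x)-1}|\partial_zr(z,x)|\to0. \tag{3.3}$$

*Then $\sqrt{k_n}(\widehat\gamma_{\widehat h}(x)-\gamma(x))\xrightarrow{d}\mathcal N(0,\gamma^2(x))$. If moreover $\beta_n/u_n\to0$, then for any probability measures $\mu=\mu_n$ on $[\tau u_n,u_n]$,*

$$\frac{\sqrt{k_n}}{\log(u_n/\beta_n)}\log\frac{\check Q_{\widehat h}(\beta_n|x)}{Q(\beta_n|x)}\xrightarrow{d}\mathcal N(0,\gamma^2(x)).$$

*In both statements, $k_n$ may be replaced by $u_nM_x(\widehat h)$.*

The second condition in (3.3) is the usual one on the tail bias. Under Lipschitz assumptions, the quantity in the first condition is commonly required to tend to 0, as in [4], [8, condition (3.3)] and [2, Lemma 1]. That requirement fails at the bandwidth of Theorem 3.2 when $u_n\asymp\alpha_n$. Boundedness is enough because the smoothing bias of the Hill estimator carries no logarithmic factor, a fact also noted by Li and Peng [14, Remark 3.3].

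Three restrictions should be kept in mind. We do not analyze the second stage of the procedure in [8], which selects $u$. Theorem 3.3 covers the Hill weights only, and not the other tail index estimators of [8]. Condition ($H_X$) excludes Gaussian covariates.

## 4. EXAMPLES

Throughout this section, we assume ($H_W$) and ($H_S$), that $g$ is not constant on $\mathcal X$, and that $n^{\varepsilon-1}\le\alpha_n\le n^{-\varepsilon}$ for some $\varepsilon>0$.

### 4.1. Finite intrinsic dimension

We consider two designs.

**(D1)** $X=\Phi(\Theta)$, where $\Theta$ has a Lipschitz density bounded away from 0 on a convex body $\mathcal K\subset\mathbb R^p$. The map $\Phi$ is an injective $C^2$ immersion of a neighborhood of $\mathcal K$ into a Hilbert space, and $d$ is the Hilbert distance. This includes vector covariates and smooth parametric families of curves.

**(D2)** $X$ has a positive Lipschitz density on a flat $p$-dimensional torus.

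Let $f$ be the density of $X$ with respect to the Riemannian volume, $\nabla$ the Riemannian gradient, and $v_p$ the volume of the unit ball of $\mathbb R^p$. Let $\mathcal H_n$ be the geometric grid with ratio $1+(\log n)^{-1/2}$ running from $(\log^2n/(n\alpha_n))^{1/p}$ to $(\log n)^{-3}$.

**Corollary 4.1.** *Assume (D1) or (D2). Suppose either that $s=1$, or that $s=0$ and $\gamma$ is not constant. Then $\widehat h_s/h_{n,s}^*\to1$ in probability, where*

$$h_{n,s}^*=\left(\frac{(p+2)\,\mathbb E[f(X)^{s-1}]}{v_p\,\mathbb E[f(X)^s|\nabla g(X)|^2]\;n\alpha_n\ell_n^2}\right)^{1/(p+2)}.$$

Neither $p$ nor $f$ is used in computing $\widehat h_s$. When the tail index is constant, the drift affects the original criterion at first order.

**Corollary 4.2.** *Assume (D2) and that $\gamma$ is constant. Put*

$$J=\mathbb E[\nabla\kappa(X)\cdot\nabla(\kappa+\log f)(X)],\qquad h_n^*=\left(\frac{(p+2)\,\mathbb E[1/f(X)]}{v_p\,n\alpha_n}\right)^{1/(p+2)}.$$

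*Then, in probability,*

$$\big(\widehat h_0/h_n^*\big)^{p+2}\to\begin{cases}1/J&\text{if }J>0,\\ p/(2|J|)&\text{if }J<0,\\ \infty&\text{if }J=0.\end{cases}$$

All three cases occur. If $f$ is not constant and $\kappa=-c\log f$, then $J=c(c-1)\mathbb E|\nabla\log f(X)|^2$. For $c=1$, the original criterion misses the variation of the tails at first order, whereas Corollary 4.1 still applies to $\widehat h_1$.

### 4.2. An infinite-dimensional covariate

Let $\lambda>3/2$ and

$$X(t)=\sum_{j\ge1}j^{-\lambda}\cos(jt+\Theta_j),$$

where the phases $\Theta_j$ are independent and uniform on the circle. Let $d(x,x')=\sup_jj^{-\lambda}|\theta_j-\theta_j'|$, with phase differences measured by arc length. Then

$$\varphi_x(h)=\varphi(h)=\prod_{j\ge1}\min(1,hj^\lambda/\pi),$$

which vanishes faster than any power of $h$. Choose $\mathcal H_n$ so that $k(h)$ runs geometrically, with ratio $1+1/\log n$, from $(\log n)^{\lambda-1/2}$ to $(n\alpha_n)^{1/2}$.

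**Corollary 4.3.** *Suppose that $g$ is a $C^1$ function of finitely many phases. Let $\mathcal I=\sum_jj^{2\lambda}\mathbb E[(\partial_jg(X))^2]$, and let $h_n^*$ solve $\mathcal I\,n\alpha_n\ell_n^2h^2\varphi(h)=3$. Then $h_n^*\sim\pi(\lambda/\log(n\alpha_n))^\lambda$ and, for $s=0,1$,*

$$\widehat h_s/h_n^*\to1\quad\text{and}\quad\varphi(\widehat h_s)/\varphi(h_n^*)\to1\quad\text{in probability.}$$

In Corollary 4.1 (with $x$ an interior point), in Corollary 4.2 with $J\ne0$, and in Corollary 4.3, the selected bandwidth can be bracketed by sequences $h_n^\pm$ as in Theorem 3.3. These satisfy $\alpha_nm_x(h_n^+)(\ell_nh_n^+)^2=O(1)$. The map $u\mapsto u\ell^2(u)$ is increasing near 0 and regularly varying, so the first condition in (3.3) holds for every $u_n=O(\alpha_n)$. Theorem 3.3 therefore applies at the selected bandwidth for every such $u_n$ that satisfies $k_n\to\infty$ and the tail bias condition.

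## 5. PROOFS OF THE MAIN RESULTS

For $h\in\mathcal H_n$, write

$$m=n\varphi(h),\qquad k=\alpha_nm,\qquad\omega=\ell_nh,\qquad\Sigma=1/k+\omega^2.$$

In Sections 5.1 and 5.2, all bounds are uniform in $h\in\mathcal H_n$ and in points of $\mathcal X$, and we often omit the argument $h$. The letter $C$ denotes a generic constant. A quantity is called negligible if it is $O(n^{-K})$ for every $K$. Note that $A_s(1+k\omega^2)\asymp m^s\alpha_n\Sigma$.

Exchanging $x$ and $x'$ in the definition of $\mathbb E_s$ gives, for every bounded function $q$,

$$\mathbb E_s[q(X',X)]=\mathbb E_s\big[q(X,X')(\varphi_X/\varphi_{X'})^{1-s}\big]. \tag{5.1}$$

### 5.1. Proof of Theorem 3.1

We compute the mean of the criterion and then bound its variance.

**Proposition 5.1.** *Under the assumptions of Theorem 3.1, $\mathbb ED_s=\frac12A_s(1-B_s)+o(m^s\alpha_n\Sigma)$.*

**Proof:** Condition on $X_1=x$ and $M_1=M$. By Chernoff's bound, the event $M\notin[m_x/2,2m_x]$ has negligible probability, so we exclude it. The $M$ neighboring responses are independent of $Y_1$. They are i.i.d. with survival function $S_h(y|x)=P_h[S(y|\cdot)](x)$.

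Fix $\alpha\in[\alpha_n/b,b\alpha_n]$, and put $j=\lfloor\alpha M\rfloor+1$ and

$$U=S_h\big(\widehat Q_h^{(-1)}(\alpha|x)\,|\,x\big),\qquad V^*=S\big(\widehat Q_h^{(-1)}(\alpha|x)\,|\,x\big).$$

The conditional probability of $\{R_1\le\alpha M_1\}$ is $\mathbb EV^*$. The variable $U$ is the $j$th smallest of $M$ independent uniform variables. Hence

$$\mathbb EU=\frac j{M+1}=\alpha+O(1/m),\qquad\mathbb E|U-\alpha|=O(\alpha_nk^{-1/2}),$$

and $\mathbb P(|U-\alpha|>\alpha/2)$ is negligible.

Let $\delta_v$ and $\mathcal V_n$ be as in Lemma A.1, and put $L_x(v)=P_h[e^{\delta_v(x,\cdot)}](x)$. Then $S_h(Q(v|x)|x)=vL_x(v)$. On $\mathcal V_n$, the lemma gives $L_x(v)=1+O(\omega)$ and $vL_x'(v)=o(\omega)$.

If $|U-\alpha|\le\alpha/2$, monotonicity shows that $V^*\in\mathcal V_n$, and so $U=V^*L_x(V^*)$. In particular $|V^*-\alpha|\le|U-\alpha|+C\alpha_n\omega$. Therefore

$$V^*=\frac U{L_x(\alpha)}+o(\omega)\big(|U-\alpha|+\alpha_n\omega\big).$$

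Taking expectations and using $\omega k^{-1/2}\le\Sigma$, we obtain

$$\mathbb EV^*=\frac j{M+1}+\alpha\Big(\frac1{L_x(\alpha)}-1\Big)+o(\alpha_n\Sigma). \tag{5.2}$$

The function $\alpha\mapsto\lfloor\alpha M\rfloor+\frac12-\alpha M$ has a primitive bounded by $1/(8M)$. By ($H_W$) and an integration by parts, its integral against $w_n$ is $O(1/k)$. Thus

$$\int w_n(\alpha)\frac{\lfloor\alpha M\rfloor+1}{M+1}\,d\alpha-\alpha_n=\frac{1/2-\alpha_n+O(1/k)}{M+1}=\frac1{2M}+o(1/m).$$

Integrate (5.2) against $w_n$, multiply by $M^s$, and average over $M$ and $x$. This gives

$$\mathbb ED_s=\tfrac12A_s+\mathbb E[m_X^s]\int\alpha w_n(\alpha)\,\mathbb E_s\Big[\frac1{L_X(\alpha)}-1\Big]d\alpha+o(m^s\alpha_n\Sigma). \tag{5.3}$$

Write $\delta=\delta_\alpha(X,X')$. Since $\delta=O(\omega)$, a Taylor expansion yields

$$\mathbb E_s\Big[\frac1{L_X(\alpha)}-1\Big]=-\mathbb E_s[\delta]-\tfrac12\mathbb E_s[\delta^2]+\mathbb E_s\big[\mathbb E_s(\delta|X)^2\big]+O(\omega^3).$$

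By Lemma A.1(i), the two quadratic terms add up to $-\frac12\ell_n^2G_s+o(\omega^2)$.

For the linear term, let $q(x,x')=\delta_\alpha(x,x')-\ell_n(g(x')-g(x))$. By (5.1),

$$2\mathbb E_s[q(X,X')]=\mathbb E_s[q(X,X')+q(X',X)]+\mathbb E_s\big[q(X,X')\{1-(\varphi_X/\varphi_{X'})^{1-s}\}\big].$$

The first term is $o(\omega^2)$ by Lemma A.1(iii). The second vanishes if $s=1$. If $s=0$, it is $o(\omega)\eta_1(h)=o(\omega^2)$. Hence $\mathbb E_s[\delta]=\frac12\ell_nT_s+o(\omega^2)$, and substitution in (5.3) completes the proof. □

**Proposition 5.2.** *Under the assumptions of Theorem 3.1,*

$$\operatorname{Var}(D_s)\le Cm^{2s}\frac{\alpha_n}n\big(\Sigma\log n+(1-s)\eta_2(h)\big).$$

**Proof:** *Step 1: reduction to the effect of one observation.* By ($H_W$), $w_n(\alpha)=\nu_n([\alpha,\infty))$ almost everywhere, where $\nu_n$ is a signed measure on $[\alpha_n/b,b\alpha_n]$ with total variation $O(1/\alpha_n)$. With the convention $0/0=0$, it follows that $D_s=n^{-1}\int\Xi_a\,\nu_n(da)$, where

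$$\Xi_a=\sum_{i=1}^nM_i^s\chi_a(R_i/M_i),\qquad\chi_a(t)=(a-t)_+-a^2/2.$$

Fix $a\in[\alpha_n/b,b\alpha_n]$. Let $\Delta$ be $\Xi_a$ minus the same statistic computed from the first $n-1$ observations. The Efron–Stein inequality [3, Theorem 3.1] gives $\operatorname{Var}(\Xi_a)\le n\mathbb E\Delta^2$.

Let $\zeta$, $\mathcal G$, $M_j'$, $\bar R_j$ and $V_j$ be as in Lemma A.2. Note that $\zeta^2\le C\Sigma\log n$. By Minkowski's inequality, it suffices to prove that

$$\mathbb E\Delta^2\le Cm^{2s}\alpha_n^3\big(\zeta^2+(1-s)\eta_2\big). \tag{5.4}$$

We always have $|\Delta|\le Cn$, so the complement of $\mathcal G$ contributes $O(n^{-8})$ to $\mathbb E\Delta^2$. This is within the bound (5.4), and we may work on $\mathcal G$.

Let $\mathcal N=\{j<n:d(X_j,X_n)\le h\}$ and $I_j=\mathbb I\{Y_n>Y_j\}$. Then

$$\Delta=M_n^s\chi_a(\bar R_n)+\sum_{j\in\mathcal N}\Delta_j,$$

where

$$\Delta_j=\begin{cases}\Big(a-\bar R_j+\dfrac{\bar R_j-I_j}{M_j'+1}\Big)_+-(a-\bar R_j)_+&\text{if }s=0,\\[2mm] \big(M_j'(a-\bar R_j)+a-I_j\big)_+-\big(M_j'(a-\bar R_j)\big)_+-a^2/2&\text{if }s=1.\end{cases}$$

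*Step 2: approximation by independent terms.* Put $I_j^0=\mathbb I\{V_n<V_j\}$ and $N=\alpha_n+\mathbb I\{V_n\le3b\alpha_n\}$, so that $\mathbb EN^2\le C\alpha_n$. Define

$$\xi_j=\begin{cases}(V_j-I_j^0)\,\mathbb I\{V_j<a\}/m_{X_j}&\text{if }s=0,\\ (a-I_j^0)\,\mathbb I\{V_j<a\}-a^2/2&\text{if }s=1.\end{cases}$$

We claim that, on $\mathcal G$ and for $j\in\mathcal N$,

$$|\Delta_j-\xi_j|\le Cm^{s-1}Ne_j, \tag{5.5}$$

where

$$e_j=\mathbb I\{|V_j-a|\le2\alpha_n\zeta\}+\mathbb I\{|V_j-V_n|\le\alpha_n\zeta\}+\zeta\,\mathbb I\{V_j\le a\}.$$

If $V_j\le2b\alpha_n$, Lemma A.1(iv) gives $|S(Y_j|X_n)-V_j|\le\alpha_n\zeta$. In that case $I_j$ and $I_j^0$ are at most $N$, and they differ only if $|V_j-V_n|\le\alpha_n\zeta$. Also, $1/M_j'\le\alpha_n\zeta$ for large $n$. There are three cases.

- If $V_j>a+2\alpha_n\zeta$, both positive parts in $\Delta_j$ vanish, and $\Delta_j=\xi_j$.
- If $V_j<a-2\alpha_n\zeta$, both are positive. Then $\Delta_j=(\bar R_j-I_j)/(M_j'+1)$ for $s=0$, and $\Delta_j=a-I_j-a^2/2$ for $s=1$. The bounds defining $\mathcal G$ give (5.5).
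- Otherwise $e_j\ge1$. Since the positive part is 1-Lipschitz, both $\Delta_j+sa^2/2$ and $\xi_j+sa^2/2$ are bounded in absolute value by $Cm^{s-1}N$.

This proves the claim.

Given $(X_n,V_n)$, the pairs $(X_j,V_j)$, $j<n$, are i.i.d., with $V_j$ uniform and independent of $X_j$. The sum $\sum_{j\in\mathcal N}e_j$ thus has conditional mean at most $Ck\zeta$ and conditional variance at most $Ck\le Ck^2\zeta^2$. By (5.5),

$$\mathbb E\Big[\mathbb I_{\mathcal G}\Big(\sum_{j\in\mathcal N}|\Delta_j-\xi_j|\Big)^2\Big]\le Cm^{2s-2}\alpha_nk^2\zeta^2=Cm^{2s}\alpha_n^3\zeta^2.$$

Similarly, the conditional variance of $\sum_{j\in\mathcal N}\xi_j$ is at most $Cm^{2s-2}N^2k$. Its expectation is at most $Cm^{2s}\alpha_n^3/k$. Finally, on $\mathcal G$,

$$|M_n^s\chi_a(\bar R_n)-m_{X_n}^s\chi_a(V_n)|\le Cm^s\alpha_n\zeta N.$$

Up to errors allowed by (5.4), we may therefore replace $\Delta$ by

$$\Delta^0=m_{X_n}^s\chi_a(V_n)+\mathbb E\Big[\sum_{j\in\mathcal N}\xi_j\,\Big|\,X_n,V_n\Big].$$

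*Step 3: the cancellation.* Direct integration gives

$$\int_0^a\big(v-\mathbb I\{V_n<v\}\big)dv=\int_0^a\big(a-\mathbb I\{V_n<v\}\big)dv-\frac{a^2}2=-\chi_a(V_n).$$

If $s=1$, it follows that $\Delta^0=n^{-1}m_{X_n}\chi_a(V_n)$. If $s=0$, it follows that

$$\Delta^0=\Big(1-\frac{n-1}n\sigma(X_n)\Big)\chi_a(V_n),\qquad\sigma(x)=\int_{B(x,h)}\frac{P_X(dx')}{\varphi_{x'}}=\mathbb E_0\Big[\frac{\varphi_X}{\varphi_{X'}}\,\Big|\,X=x\Big].$$

We have $\mathbb E\chi_a^2(V_n)\le C\alpha_n^3$ and, by Jensen's inequality, $\mathbb E(1-\sigma(X))^2\le\eta_2$. Since $X_n$ and $V_n$ are independent and $1/n\le\zeta$, the bound (5.4) follows. □

**Proof of Theorem 3.1:** Let $t>0$. We use Chebyshev's inequality, Proposition 5.2, and the bounds $\Sigma\ge1/k$ and $\Sigma^2\ge\omega^2/k$. They give

$$\mathbb P\big(|D_s-\mathbb ED_s|>tm^s\alpha_n\Sigma\big)\le\frac{C(\Sigma\log n+(1-s)\eta_2)}{t^2n\alpha_n\Sigma^2}\le\frac C{t^2}\,\varphi(h)\Big[\log n+(1-s)\frac{\eta_2(h)}{\omega^2}\Big].$$

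The sum of the right-hand side over $\mathcal H_n$ tends to 0 by ($H_{\mathcal H}$). Proposition 5.1 now yields (3.1). □

### 5.2. Proof of Theorem 3.2

By (5.1),

$$T_0=\mathbb E_0\big[(g(X')-g(X))(1-\varphi_X/\varphi_{X'})\big], \tag{5.6}$$

so $T_0=O(h^2)$ under ($H_X$). Also $G_s=O(h^2)$. Together with (3.2), this shows that $B_s\asymp k\omega^2$. Hence, uniformly on the grid,

$$2D_s=A_s\{1-B_s+o_{\mathbb P}(1+B_s)\}.$$

Next, for some $c'>0$,

$$A_s(h)(1+B_s(h))\ge c'A_s(h_n^\circ)\quad\text{for all }h\in\mathcal H_n.$$

For $s=1$ this is clear, since $A_1=1$. For $s=0$, the left-hand side is of the order of $1/(n\varphi(h))+\alpha_n\ell_n^2h^2$. The first term is nonincreasing, the second is increasing, and both are of the order of $A_0(h_n^\circ)$ at $h_n^\circ$. This gives the inequality.

Now $|D_s(\widehat h_s)|\le|D_s(h_n^\circ)|=o_{\mathbb P}(A_s(h_n^\circ))$. Therefore $|1-B_s(\widehat h_s)|=o_{\mathbb P}(1+B_s(\widehat h_s))$, which is the required convergence. □

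### 5.3. Proof of Theorem 3.3

Write $\gamma=\gamma(x)$, $Z_i=\log Y_i$ and $z_n=\log Q(u_n|x)$. We may assume that $\widehat h\in[h_n^-,h_n^+]$. By (3.3) and ($H_S$), uniformly in $x'\in B(x,h_n^+)\cap\mathcal X$,

$$\sup_{z\ge z_n-1}|\partial_z\Lambda(z|x')-1/\gamma|=o(k_n^{-1/2}),\qquad\Lambda(z_n|x')-\Lambda(z_n|x)=O(k_n^{-1/2}). \tag{5.7}$$

To see this, use the expressions (A.1) below. They show that $H'=o(\ell(u_n)h_n^+)$ on $[z_n-1,\infty)$ and that $H(z_n)=O(\ell(u_n)h_n^+)$.

*Step 1: intermediate quantiles.* Apply Lemma A.3 to the indicators of $\{d(x,X)\le h\}$, and to those of $\{d(x,X)\le h,\log Y>z\}$, for $h\le h_n^+$ and $z\ge z_n-1$. Uniformly, the corresponding counts differ from their means by $O_{\mathbb P}(m_x(h_n^+)^{1/2})$ and $O_{\mathbb P}(k_n^{1/2})$, respectively. It follows that $u_nM_x(\widehat h)/k_n\to1$ in probability. With (5.7), it also follows that

$$\widehat S_{\widehat h}(e^z|x)/S(e^z|x)=1+O_{\mathbb P}(k_n^{-1/2})$$

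uniformly for $z\in[z_n-1,z_n+K]$, for any fixed $K$. Since $\partial_z\Lambda(\cdot|x)\to1/\gamma$, inversion gives

$$\sup_{\alpha\in[\tau u_n,u_n]}\Big|\log\frac{\widehat Q_{\widehat h}(\alpha|x)}{Q(\alpha|x)}\Big|=O_{\mathbb P}(k_n^{-1/2}). \tag{5.8}$$

*Step 2: the tail index.* Put $\widehat z=\log\widehat Q_{\widehat h}(u_n|x)$ and

$$q_{h,z}(x',z')=\mathbb I\{d(x,x')\le h,\ z'>z\}\,(z'-z-\gamma).$$

Exactly $\lfloor u_nM_x(\widehat h)\rfloor$ of the local log-responses exceed $\widehat z$. Hence

$$u_nM_x(\widehat h)\big(\widehat\gamma_{\widehat h}(x)-\gamma\big)=\sum_{i=1}^nq_{\widehat h,\widehat z}(X_i,Z_i)+O(1). \tag{5.9}$$

By (5.8), $|\widehat z-z_n|\le k_n^{-1/4}$ with probability tending to 1. We thus consider $h\in[h_n^-,h_n^+]$ and $|z-z_n|\le k_n^{-1/4}$.

Given $X_1=x'\in B(x,h_n^+)$ and $Z_1>z$, the excess $Z_1-z$ has survival function $\exp\{-t(1/\gamma+o(k_n^{-1/2}))\}$, uniformly in $t>0$, by (5.7). So $n\mathbb Eq_{h,z}(X_1,Z_1)=o(k_n^{1/2})$ uniformly in $(h,z)$.

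The differences $q_{h,z}-q_{h_n^-,z_n}$ have the envelope

$$\begin{aligned}F(x',z')={}&\mathbb I\{h_n^-<d(x,x')\le h_n^+,\ z'>z_n-1\}\,(z'-z_n+1+\gamma)\\ &+\mathbb I\{d(x,x')\le h_n^+\}\big(k_n^{-1/4}\mathbb I\{z'>z_n-1\}+\gamma\,\mathbb I\{|z'-z_n|\le k_n^{-1/4}\}\big).\end{aligned}$$

Since $\varphi_x(h_n^+)/\varphi_x(h_n^-)\to1$, (5.7) gives $n\mathbb EF^2(X_1,Z_1)=o(k_n)$. By Lemma A.3, the sum in (5.9) is therefore

$$\sum_{i=1}^nq_{h_n^-,z_n}(X_i,Z_i)+o_{\mathbb P}(k_n^{1/2}).$$

The terms of this last sum are i.i.d. Their means add up to $o(k_n^{1/2})$, their variances to $\gamma^2k_n(1+o(1))$, and their third absolute moments to $O(k_n)$. Lyapunov's theorem proves the first statement.

*Step 3: extrapolation.* By (5.7), uniformly in $\alpha\in[\tau u_n,u_n]$,

$$\log\frac{Q(\beta_n|x)}{Q(\alpha|x)}=\big(\gamma+o(k_n^{-1/2})\big)\log\frac\alpha{\beta_n}.$$

Combining this with (5.8) and Step 2, we obtain, again uniformly in $\alpha$,

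$$\log\frac{\widehat Q_{\widehat h}(\alpha|x)(\alpha/\beta_n)^{\widehat\gamma_{\widehat h}(x)}}{Q(\beta_n|x)}=\Big(\widehat\gamma_{\widehat h}(x)-\gamma+o_{\mathbb P}(k_n^{-1/2})\Big)\log\frac{u_n}{\beta_n}.$$

The quantity $\log(\check Q_{\widehat h}(\beta_n|x)/Q(\beta_n|x))$ lies between the infimum and the supremum over $\alpha$ of the left-hand side. This proves the second statement. □

### 5.4. Proofs of the corollaries

**Proof of Corollary 4.1:** Under (D1), the map $\Phi$ is bi-Lipschitz on $\mathcal K$. Convexity then gives $\varphi_x(h)\asymp h^p$ uniformly.

Outside a boundary layer of probability $O(h)$, the preimage of $B(x,h)$ lies between two ellipsoids. These are the balls of radii $h(1\pm Ch)$ for the metric tensor at $x$. Hence

$$\varphi_x(h)=v_ph^pf(x)(1+O(h))$$

outside the layer, and $\eta_1$ and $\eta_2$ are $O(h)$. Under (D2) there is no boundary layer, and $\eta_2=O(h^2)$.

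The grid has $O((\log n)^{3/2})$ points, and $\sum_{h\in\mathcal H_n}h^p\log n\to0$. If $\gamma$ is not constant, then $\ell_n\asymp\log n$, and so $\sum_{h\in\mathcal H_n}h^{p-1}/\ell_n^2\to0$. Conditions ($H_X$) and ($H_{\mathcal H}$) follow.

At an interior point $x$, the displacement of $X'$ from $x$, divided by $h$, converges in law to the uniform distribution on the unit ball of the tangent space. This distribution has mean 0 and covariance $\mathrm{Id}/(p+2)$. By Rademacher's theorem and dominated convergence,

$$A_s\sim(nv_ph^p)^{s-1}\mathbb E[f(X)^{s-1}],\qquad\mathbb E[m_X^s]\,G_s\sim(nv_ph^p)^s\frac{h^2}{p+2}\,\mathbb E[f(X)^s|\nabla g(X)|^2].$$

The last expectation is positive, because $g$ is Lipschitz and not constant. In both cases of the corollary, $T_s/\ell_n=o(h^2)$, by (5.6) or because $T_1=0$. So (3.2) holds, and

$$B_s(h)=(h/h_{n,s}^*)^{p+2}(1+o(1))$$

uniformly on the grid. The grid covers $h_{n,s}^*$ and its ratio tends to 1, so Theorem 3.2 applies. □

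**Proof of Corollary 4.2:** Condition ($H_{\mathcal H}$) holds because $\eta_2=O(h^2)$. At a point $x$ where $f$ is differentiable,

$$1-\varphi_x(h)/\varphi_{x+hv}(h)=h\,\nabla\log f(x)\cdot v+o(h)$$

uniformly in $|v|\le1$. By (5.6) and dominated convergence, $G_0+T_0=Jh^2/(p+2)+o(h^2)$.

With $t=h/h_n^*$, Theorem 3.1 gives, uniformly on the grid,

$$2D_0(h)=A_0(h_n^*)\big\{t^{-p}-Jt^2+o_{\mathbb P}(t^{-p}+t^2)\big\}.$$

If $J>0$, Theorem 3.2 applies. If $J<0$, the function $t^{-p}+|J|t^2$ tends to infinity at both ends of $(0,\infty)$. Its unique minimum is at $t^{p+2}=p/(2|J|)$, which gives the second case.

If $J=0$, fix $K>0$. On $\{t\le K\}$, the expression in braces is at least $K^{-p}(1+o_{\mathbb P}(1))$. At the grid point nearest to $t=2K$, it equals $(2K)^{-p}+o_{\mathbb P}(1)$. Hence $\mathbb P(\widehat h_0>Kh_n^*)\to1$. □

**Proof of Corollary 4.3:** Here $\eta_1=\eta_2=T_s=0$. Stirling's formula gives $\log\varphi(h)\sim-\lambda(\pi/h)^{1/\lambda}$. This yields the equivalent of $h_n^*$, and shows that $h\asymp(\log n)^{-\lambda}$ on the grid.

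The grid has $O(\log^2n)$ points, at which $\varphi(h)\le n^{-\varepsilon/2}$. Since $\lambda>3/2$, condition ($H_{\mathcal H}$) holds. The grid covers $h_n^*$, because $k(h_n^*)\asymp(\log n)^{2\lambda}/\ell_n^2$.

For small $h$, the increments from $X$ to $X'$ of the phases on which $g$ depends are independent, the $j$th being uniform on $[-hj^\lambda,hj^\lambda]$. Thus $G_s\sim\mathcal Ih^2/3$, and

$$B_s(h)\sim\frac{h^2\varphi(h)}{(h_n^*)^2\varphi(h_n^*)}.$$

Since $\varphi(h)/h$ is nondecreasing near 0, consecutive grid points have both ratios, of $h$ and of $\varphi(h)$, tending to 1. Theorem 3.2 therefore applies. It shows that the product of $(\widehat h_s/h_n^*)^2$ and $\varphi(\widehat h_s)/\varphi(h_n^*)$ tends to 1 in probability. These two factors lie on the same side of 1, so each of them tends to 1. □

## APPENDIX

The first lemma compares exceedance probabilities at neighboring covariate values. Put

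$$\delta_v(x,x')=\log\frac{S(Q(v|x)|x')}v,\qquad\mathcal V_n=\Big[\frac{\alpha_n}{4b},\,4b\alpha_n\Big].$$

**Lemma A.1.** *Assume ($H_S$), $\alpha_n\to0$ and $\omega=\ell_nh\to0$. Uniformly in $x,x'\in\mathcal X$ with $d(x,x')\le h$, and in $v\in\mathcal V_n$:*

*(i) $\delta_v(x,x')=\ell_n(g(x')-g(x))+o(\omega)=O(\omega)$;*

*(ii) $v\,\partial_v\delta_v(x,x')=o(\omega)$;*

*(iii) $\delta_v(x,x')+\delta_v(x',x)=o(\omega^2)$.*

*Moreover, uniformly in $0<v\le4b\alpha_n$:*

*(iv) $S(Q(v|x)|x')-v=O(\alpha_n\omega)$.*

**Proof:** For large $z$, the derivative $\partial_z\Lambda(z|x)$ lies between two positive constants. For small $v$,

$$z_x(v):=\log Q(v|x)=\gamma(x)\log(1/v)+O(1).$$

Let $H=\Lambda(\cdot|x)-\Lambda(\cdot|x')$, so that $\delta_v(x,x')=H(z_x(v))$. As $z\to\infty$,

$$\begin{aligned}H(z)&=z\Big(\frac1{\gamma(x)}-\frac1{\gamma(x')}\Big)+\kappa(x')-\kappa(x)+o(h),\\ H'(z)&=\frac1{\gamma(x)}-\frac1{\gamma(x')}+o(h).\end{aligned} \tag{A.1}$$

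If $\gamma$ is constant, (i) is immediate. Otherwise,

$$H(z_x(v))=\ell_n\Big(1-\frac{\gamma(x)}{\gamma(x')}\Big)+O(h)=\ell_n\big(g(x')-g(x)\big)+O(\ell_nh^2+h).$$

This gives (i), because $\ell_n\to\infty$.

In both cases $H'=o(\omega)$. Since $vz_x'(v)=O(1)$, (ii) follows.

Next, $\Lambda(z_{x'}(v)|x')-\Lambda(z_x(v)|x')=H(z_x(v))$, so $z_x(v)-z_{x'}(v)=O(\omega)$. The left-hand side of (iii) equals $H(z_x(v))-H(z_{x'}(v))$, and is therefore $o(\omega^2)$.

For (iv), (A.1) gives $|\delta_v|\le Ch\ell(v)$. This suffices if $\gamma$ is constant. Otherwise,

$$|ve^{\delta_v}-v|\le Ch\,v^{1-Ch}\log(1/v).$$

For large $n$, the right-hand side is increasing on $(0,4b\alpha_n]$. At the right endpoint it is $O(\alpha_n\omega)$. □

The second lemma compares local ranks with the variables $V_j=S(Y_j|X_j)$, which are uniform and independent of the covariates. For $j\le n$, let $M_j'$ and $R_j'$ be defined as $M_j$ and $R_j$, but counting only indices in $\{1,\dots,n-1\}\setminus\{j\}$. Put $\bar R_j=R_j'/M_j'$ and $[t]=\min(t,2b\alpha_n)$.

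**Lemma A.2.** *Under the assumptions of Theorem 3.1, let $\zeta=K(\sqrt{(\log n)/k}+\omega)$, where $K$ is a sufficiently large constant. For all large $n$, the event*

$$\mathcal G=\bigcap_{j\le n}\Big\{|M_j'/m_{X_j}-1|\le\zeta,\ \big|[\bar R_j]-[V_j]\big|\le\alpha_n\zeta\Big\}$$

*has probability at least $1-n^{-10}$.*

**Proof:** Given $X_j$, the count $M_j'$ is binomial with mean $m_{X_j}+O(1)\asymp m$. By Bernstein's inequality, the first bound fails with probability at most $2n^{-cK^2}$, for some $c>0$.

Given $(X_j,Y_j,M_j')$, the count $R_j'$ is binomial with parameters $M_j'$ and $t_j=S_h(Y_j|X_j)$. Suppose that the first bound holds.

If $V_j\le4b\alpha_n$, Lemma A.1(iv) gives $|t_j-V_j|\le C\alpha_n\omega$. By Bernstein's inequality, $|\bar R_j-t_j|\le K\alpha_n\sqrt{(\log n)/k}$ except with probability at most $2n^{-cK^2}$.

If $V_j>4b\alpha_n$, then $t_j\ge3b\alpha_n$, by monotonicity and Lemma A.1(iv). So $[\bar R_j]=[V_j]=2b\alpha_n$ except with probability at most $e^{-ck}$.

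A union bound over $j$ completes the proof. □

The last lemma is a standard maximal inequality.

**Lemma A.3.** *Fix $x$, and consider functions of the form*

$$q(x',z')=\mathbb I\{d(x,x')\le h,\ z'>z\}\,(c_0+c_1z')-q_0(x',z'),$$

*where $q_0$ is fixed and $z=-\infty$ is allowed. Let $\mathcal F$ be a pointwise measurable class of such functions, with envelope $F$. Then, with $Z_i=\log Y_i$ and an absolute constant $C$,*

$$\mathbb E\sup_{q\in\mathcal F}\Big|\sum_{i=1}^n\big(q(X_i,Z_i)-\mathbb Eq(X_i,Z_i)\big)\Big|\le C\big(n\,\mathbb EF^2(X_1,Z_1)\big)^{1/2}.$$

**Proof:** When $q_0=0$, the subgraphs are Boolean combinations of a bounded number of half-spaces in the variables $(d(x,x'),z',t)$. Their Vapnik–Chervonenkis index is therefore bounded by an absolute constant. Subtracting $q_0$ does not change this index. The result follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner [15]. □

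The classes used in Section 5.3 are pointwise measurable, because their elements are right-continuous in $(h,z)$.
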